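\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\B}{\mathscr{B}}
\newcommand{\LL}{\mathscr{L}}
\newcommand{\Cbu}{\mathscr{C}^{1,2}_{bu}}
\newcommand{\p}{\mathbf{p}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{The Distance from the Value Functional to the Classical Solutions of Degenerate Path-Dependent Bellman Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a path-dependent stochastic control problem with recursive cost, bounded Lipschitz data and an arbitrarily degenerate diffusion. We ask how closely the value functional can be approximated, uniformly on the path space, by classical solutions of its Bellman equation. The solutions must have bounded, uniformly continuous derivatives, and their terminal values are free. If the generator does not depend on the unknown $y$, the distance is exactly half the least worst-case regret of a Lipschitz relaxed feedback. In general the two quantities agree up to explicit factors. In an example with smooth data, whose diffusion degenerates only on a line, no classical solution is closer to the value functional than zero is. On the other hand, the distance vanishes if at every path some control produces noise of a fixed size, even of rank one. These results give the limit of the smoothing method of Tang and Zhang when the equation is left unchanged.
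\end{abstract}

\noindent\textbf{Keywords:} path-dependent Bellman equation, classical solution, degenerate diffusion, Lipschitz feedback, backward SDE.

\section{Introduction}

One way to identify a viscosity solution of a Bellman equation with the value function, due to Lions \cite{Lions}, is to approximate the value function by smooth solutions and to use them as test functions. The functional It\^o calculus of Dupire \cite{Dupire} and Cont \& Fourni\'e \cite{CF} gives this program a meaning for path-dependent PDEs (PPDEs). It was taken up by Tang \& Zhang \cite{TZ}. Under uniform ellipticity, their Proposition 6.4 asserts that the value functional $v$ is approximated by classical solutions of equations with frozen paths, with H\"older bounds on the derivatives which do not depend on the number of time steps. For degenerate equations they assume smoother data and add a small viscosity.

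Uniqueness of viscosity solutions has since been proved by Zhou \cite{Zhou} and by Cosso, Gozzi, Rosestolato \& Russo \cite{CGRR}. Less is known about smooth approximation. Peng \& Wang \cite{PW} found classical solutions of semi-linear PPDEs with smooth data. Cosso \& Russo \cite{CR} studied pointwise limits of classical solutions, and cylindrical approximations for Bellman equations appear in \cite{CGRR}. Ekren, Touzi \& Zhang \cite{ETZ} built piecewise smooth sub- and super-solutions. Bouchard, Loeper \& Tan \cite{BLT} proved convergence of the frozen-path approximations, and first-order vertical regularity for regular data.

This paper determines how far the smoothing of \cite{TZ} can be improved. We ask for its strongest form: the approximating functionals must solve the original equation, have bounded and uniformly continuous derivatives, and be close to $v$ on the whole path space. Only the terminal value may change. Let $\mathcal D$ be the distance from $v$ to these solutions. Let $\mathcal R$ be the infimum, over Lipschitz relaxed feedbacks, of the loss from the worst initial path. For bounded Lipschitz data and any degeneracy, Theorem \ref{thm:main} states that
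\[
\frac{\mathcal R}{1+e^{\kappa T}}\le \mathcal D\le \frac{e^{\kappa T}}{2}\,\mathcal R ,
\]
where $T$ is the horizon and $\kappa$ is the Lipschitz constant of the generator in $y$. For $\kappa=0$ this is the identity $\mathcal D=\mathcal R/2$. We know of no earlier formula for this distance.

The distance can be large. Theorem \ref{thm:gap} gives smooth data, within the assumptions of \cite{TZ} for the degenerate case, for which $\mathcal D=\sup|v|$. Yet ellipticity is far more than $\mathcal D=0$ requires: by Theorem \ref{thm:noise}, it suffices that $\max_u|\sigma(\gamma_t,u)|$ be bounded away from zero. Two further lower bounds show that this conclusion is out of reach of the usual constructions. For state-dependent data, the approximating solutions may have to depend on the path (Proposition \ref{prop:memory}). Smoothing the maximal norm in all of its $m$ increments costs a factor $\log m$ (Proposition \ref{prop:log}).

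The main difficulty is to show that the lower bound for $\mathcal D$ is sharp. The path space is not locally compact, and no time grid is fine enough for all paths. We therefore build one super-solution for paths which have oscillated little in the recent past, a second one for the other paths, and join the two. We then interpolate between a super-solution and a sub-solution, with a weight which solves an ordinary differential equation along the path. Such a weight has no vertical derivative, so it can cancel the residual exactly.

Several ideas come from earlier work. The link between smooth Lyapunov functions and continuous relaxed feedbacks goes back to Artstein \cite{Artstein}. For near-optimality of Lipschitz feedbacks in finite dimensions, see Pradhan \& Y\"uksel \cite{PY} and Bokanowski et al.\ \cite{BCSW}. Our super-solutions combine Krylov's shaking of coefficients \cite{Krylov2} with a variant of Zhou's gauge \cite{Zhou}. The interpolation is a nonlinear analogue of fitting a martingale between a super- and a sub-martingale, as in Jouini \& Kallal \cite{JK}. Ties between controls are broken by a small random perturbation, as in Harsanyi \cite{Harsanyi}.

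Section 2 collects the tools, and Section 3 describes the control problem and the feedbacks. The results are stated in Section 4. Section 5 proves the lower bounds, Section 6 constructs the classical solutions, and Section 7 treats non-vanishing noise. The Appendix contains a lemma on step controls.

\section{Preliminaries}

\subsection{Calculus of path functionals}

We use the notation of \cite{TZ}. Let $\hat\Lambda_t$ be the set of c\`adl\`ag paths $\gamma_t:[0,t]\to\R^n$, and $\Lambda_t$ the subset of continuous paths starting at zero. Their unions over $t\le T$ are $\hat\Lambda$ and $\Lambda$. We write $\gamma(s)$ for a value and $\gamma_s$ for a restriction. The path $\gamma_{t,s}$ is the constant extension of $\gamma_t$ to $[0,s]$, and $\gamma_t^x$ is $\gamma_t$ with $x$ added to its last value. With $\|\cdot\|_0$ the maximal norm, the metric is
\[
d_p(\gamma_t,\gamma'_{t'}):=\sqrt{t'-t}+\|\gamma_{t,t'}-\gamma'_{t'}\|_0,\qquad t\le t'.
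\]
For a functional $\psi$ put $\|\psi\|_\infty:=\sup_\Lambda|\psi|$.

The vertical derivative $D_x\psi(\gamma_t)$ is the gradient of $x\mapsto\psi(\gamma_t^x)$ at zero. The horizontal derivative $D_t\psi(\gamma_t)$ is the right derivative of $s\mapsto\psi(\gamma_{t,s})$ at $t$. It is considered, like every equation containing it, for $t<T$. The space $\mathscr C^{1,2}(\Lambda)$ consists of the restrictions to $\Lambda$ of functionals on $\hat\Lambda$ for which $\psi,D_t\psi,D_x\psi,D_{xx}\psi$ are continuous. For such $\psi$ and a continuous semi-martingale $X$ we have \cite{Dupire,CF}
\[
d\psi(X_s)=D_t\psi(X_s)\,ds+\langle D_x\psi(X_s),dX(s)\rangle+\tfrac12\Tr\big(D_{xx}\psi(X_s)\,d\langle X\rangle(s)\big).
\]

\begin{defn}
We write $\psi\in\Cbu$ if $\psi\in\mathscr C^{1,2}(\Lambda)$ and $\psi,D_t\psi,D_x\psi,D_{xx}\psi$ are bounded and uniformly continuous on $\Lambda$. We write $\psi\in\A$ if, for every multi-index $k$ (including zero), $D_x^k\psi$ and $D_tD_x^k\psi$ exist and are bounded and Lipschitz on $\hat\Lambda$.
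\end{defn}

A smooth function of $t$ and of finitely many elements of $\A$ belongs to $\A$. The H\"older class $\mathscr C^{1+\beta/2,2+\beta}(\Lambda)$ of \cite{TZ} lies between $\A$ and $\Cbu$. We shall use freely that a bounded Lipschitz function on a subset of a metric space has a bounded Lipschitz extension to the whole space.

Convolution in the last value of the path (see Saporito \cite{Saporito}) smooths only vertically, so we need a different mollifier. Let $\delta>0$ and $\tau\in(0,1]$. Let $\rho$ be a smooth probability density with compact support in $(0,\tau)\times\{|x|<\delta/2\}$, obtained by scaling a fixed one. For $c\in\R^n$ put
\[
\pi_c(x):=c+(|x-c|-\delta)^+\frac{x-c}{|x-c|},\qquad \pi_c(c):=c.
\]
This map is $1$-Lipschitz, moves points by at most $\delta$, and is constant on $\{|x-c|\le\delta\}$.

\begin{lem}\label{lem:moll}
Let $\phi$ be bounded and Lipschitz on the c\`adl\`ag paths of length at most $T+1$. Then
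\[
\phi^{\delta,\tau}(\gamma_t):=\iint\phi\big((\pi_c\circ\gamma)_{t,s}\big)\,\rho(s-t,c-\gamma(t))\,ds\,dc
\]
belongs to $\A$. Moreover $|\phi^{\delta,\tau}-\phi|\le\mathrm{Lip}(\phi)(\delta+\sqrt\tau)$ and $|D_x^k\phi^{\delta,\tau}|\le C_k\delta^{-|k|}\sup|\phi|$, where $C_k$ does not depend on $\tau$.
\end{lem}

\begin{proof}
If $|x|<\delta/2$ and $|c-\gamma(t)-x|<\delta/2$, then $\pi_c\circ\gamma_t^x=\pi_c\circ\gamma_t$. If $t\le t'\le s$, replacing $\gamma_t$ by $\gamma_{t,t'}$ does not change $(\pi_c\circ\gamma)_{t,s}$. Hence all vertical and horizontal derivatives fall on $\rho$. The factor $\phi((\pi_c\circ\gamma)_{t,s\vee t})$ is bounded and Lipschitz in $\gamma_t$, uniformly in $(s,c)$. Translation of a derivative of $\rho$ is Lipschitz in $L^1$. All assertions follow.
\end{proof}

\subsection{Backward stochastic differential equations}

The filtration $(\mathcal F_s)$ is always the augmented filtration of the Brownian motion in use. A BSDE with data $(\xi,F)$ is the equation $-dY=F(s,Y,Z)\,ds-Z\,dW$ with terminal value $\xi$. We recall the following estimates from \cite{EPQ,BDHPS}.

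\begin{lem}\label{lem:bsde}
Let $(Y,Z)$ and $(Y',Z')$ solve BSDEs with data $(\xi,F)$ and $(\xi',F')$ on $[t,\hat\tau]$, where $\hat\tau\le t+\tau\le T$ is a stopping time. Suppose that the generators are $L$-Lipschitz in $(y,z)$ and $\kappa$-Lipschitz in $y$, and that $\xi,\xi',F(\cdot,0,0),F'(\cdot,0,0)$ are bounded by $L$. Then, with $C=C(L,T)$:

(i) if $\xi\le\xi'+c_1$ and $F\le F'+c_2$ with constants $c_1,c_2\ge0$, then $Y\le Y'+e^{\kappa\tau}(c_1+c_2\tau)$;

(ii) $|Y|\le C$ and $E\big[(\int_t^{\hat\tau}|Z|^2ds)^2\big]\le C$;

(iii) $|Y(t)-Y'(t)|^2\le CE\big[|\xi-\xi'|^2+\big(\int_t^{\hat\tau}|F-F'|(s,Y',Z')\,ds\big)^2\,\big|\,\mathcal F_t\big]$;

(iv) $|Y(t)-\zeta|^2\le CE[|\xi-\zeta|^2\,|\,\mathcal F_t]+C\tau^2$ for every $\mathcal F_t$-measurable $\zeta$ with $|\zeta|\le L$.
\end{lem}

Assertion (iv) is the case $\xi'=\zeta$, $F'=0$ of (iii).

\section{Formulation of the control problem and Lipschitz feedbacks}

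Let $U$ be a compact metric space, $W$ a $d$-dimensional Brownian motion, and $\mathcal U$ the set of progressively measurable $U$-valued processes. The data are $b:\Lambda\times U\to\R^n$, $\sigma:\Lambda\times U\to\R^{n\times d}$, $f:\Lambda\times\R\times\R^d\times U\to\R$ and $g:\Lambda_T\to\R$.

\medskip
(A) \textit{The functionals $b,\sigma,f,g$ are $L$-Lipschitz in all their arguments, and $b$, $\sigma$, $f(\cdot,0,0,\cdot)$, $g$ are bounded by $L$. The Lipschitz constant of $f$ in $y$ is denoted by $\kappa$.}
\medskip

Each of the assumptions (H2) and (H3) of \cite{TZ}, made there for the non-degenerate and the degenerate case, implies (A). For $\gamma_t\in\Lambda$ and $u\in\mathcal U$, consider on $[t,T]$ the system
\begin{equation}\label{eq:system}
\begin{aligned}
dX(s)&=b(X_s,u(s))\,ds+\sigma(X_s,u(s))\,dW(s),&X_t&=\gamma_t,\\
-dY(s)&=f(X_s,Y(s),Z(s),u(s))\,ds-Z(s)\,dW(s),\quad&Y(T)&=g(X_T).
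\end{aligned}
\end{equation}
Put $J(\gamma_t,u):=Y(t)$ and $v(\gamma_t):=\esssup_uJ(\gamma_t,u)$. We write $X^{\gamma_t,u}$ for $X$. We write $\mathbb G^{\gamma_t,u}_{t,\hat\tau}[\xi]$ for $Y(t)$ when the terminal condition is replaced by $Y(\hat\tau)=\xi$.

We use the following facts from \cite[Proposition 3.4, Theorem 3.10, Remark 4.8]{TZ}. Under (A), the functional $v$ is deterministic, bounded and Lipschitz. The supremum may be restricted to controls adapted to the increments of $W$ after $t$. For every stopping time $\hat\tau$ with values in $[t,T]$,
\begin{equation}\label{eq:dpp}
v(\gamma_t)=\esssup_{u\in\mathcal U}\mathbb G^{\gamma_t,u}_{t,\hat\tau}\big[v(X^{\gamma_t,u}_{\hat\tau})\big].
\end{equation}

\begin{defn}
A \emph{Lipschitz relaxed feedback} $\p$ consists of finitely many points $u_1,\dots,u_N\in U$ and Lipschitz functionals $p_1,\dots,p_N$ on $\Lambda$ with $\sum_jp_j=1$ and $\inf p_j>0$.
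\end{defn}

The closed-loop system is \eqref{eq:system} driven by $N$ independent $d$-dimensional Brownian motions $W^1,\dots,W^N$, with coefficients
\begin{gather*}
b^\p:=\sum_jp_j\,b(\cdot,u_j),\qquad \sigma^\p:=\big(\sqrt{p_j}\,\sigma(\cdot,u_j)\big)_{j\le N},\\
f^\p(\cdot,y,z):=\sum_jp_j\,f\big(\cdot,y,z_j/\sqrt{p_j},u_j\big).
\end{gather*}
It describes the use of $u_j$ for a fraction $p_j$ of the time. Denote its value $Y(t)$ by $J^\p(\gamma_t)$.

The bounds on $b^\p,\sigma^\p,f^\p(\cdot,0,0)$ and the Lipschitz constants of $f^\p$ in $y$ and $z$ do not depend on $\p$. In the path, $b^\p$ and $\sigma^\p$ are Lipschitz, and $f^\p$ has Lipschitz constant at most $C_\p(1+|y|+|z|)$. By Lemma \ref{lem:bsde}, $J^\p$ is bounded and continuous, and as usual $Y(s)=J^\p(X_s)$. The \emph{least regret} is
\[
\mathcal R:=\inf_\p\,\sup_{\gamma_t\in\Lambda}\big(v(\gamma_t)-J^\p(\gamma_t)\big).
\]
It is non-negative, since $v=J^\p$ on $\Lambda_T$.

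\section{Associated path-dependent Bellman equation}

\subsection{Classical solutions}

For $\psi\in\mathscr C^{1,2}(\Lambda)$ put
\[
\LL^u\psi:=D_t\psi+\tfrac12\Tr\big(\sigma\sigma^T(\cdot,u)D_{xx}\psi\big)+\langle b(\cdot,u),D_x\psi\rangle+f\big(\cdot,\psi,\sigma^T(\cdot,u)D_x\psi,u\big)
\]
and $\B\psi:=\sup_u\LL^u\psi$. The operator which corresponds to the closed-loop system is $\sum_jp_j\LL^{u_j}$.

\begin{defn}
A functional $\psi\in\mathscr C^{1,2}(\Lambda)$ is a classical solution of the Bellman equation if $\B\psi=0$ on $\Lambda$. It is a sub-solution if $\B\psi\ge0$, and a super-solution if $\B\psi\le0$. No terminal condition is imposed. We put
\[
\mathcal D:=\inf\big\{\|\psi-v\|_\infty:\ \psi\in\Cbu,\ \B\psi=0\big\}.
\]
\end{defn}

\subsection{Main results}

\begin{thm}\label{thm:main}
Assume (A).

(i) Every sub-solution $\psi\in\Cbu$ satisfies $\|\psi-v\|_\infty\ge\mathcal R/(1+e^{\kappa T})$.

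(ii) For each $\varepsilon>0$ there is a classical solution $\psi\in\A$ with $\|\psi-v\|_\infty\le\frac12e^{\kappa T}\mathcal R+\varepsilon$.

\noindent In particular, $\mathcal D=0$ if and only if $\mathcal R=0$. If $f$ does not depend on $y$, then $\mathcal D=\mathcal R/2$.
\end{thm}

The data in the next theorem are smooth and satisfy (H3) of \cite{TZ}. In both cases $\|v\|_\infty=1$ and the zero functional is a classical solution.

\begin{thm}\label{thm:gap}
Let $T>\pi$, $U=[-1,1]$, $f=0$ and $g(\gamma_T)=\cos\gamma^1(T)$.

(i) Let $n=d=2$, $b=(u,0)$ and $\sigma=\tanh(\gamma^2(t))\,I_2$. There is a compact set $\mathbf K\subset\Lambda$ such that every $\psi\in\mathscr C^{1,2}(\Lambda)$ satisfies
\begin{equation}\label{eq:gap}
\sup_{\mathbf K}|\psi-v|+\frac\pi2\sup_{\mathbf K}(\B\psi)^-\ge1.
\end{equation}
In particular $\mathcal D=1$.

(ii) Let $n=d=1$, $b=u$ and $\sigma=(1+\gamma(t)^2)^{-1}$. Then $\mathcal D=1$.
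\end{thm}

Inequality \eqref{eq:gap} also limits the vanishing viscosity method. In example (i), if $\B\psi+\frac12\theta^2\Tr D_{xx}\psi=0$ and $|\psi-v|\le\frac12$ on $\mathbf K$, then $\sup_{\mathbf K}\Tr D_{xx}\psi\ge2/(\pi\theta^2)$.

The following condition excludes such examples.

\medskip
(N) \ $\inf_{\gamma_t\in\Lambda}\max_{u\in U}|\sigma(\gamma_t,u)|>0$.

\begin{thm}\label{thm:noise}
Assume (A) and (N). Then $\mathcal R=0$. Hence $v$ is a uniform limit on $\Lambda$ of classical solutions belonging to $\A$.
\end{thm}

Condition (N) allows $\sigma$ to have rank one, with a direction depending on the path, and to vanish for all controls but one. It always holds for the problems with random coefficients in \cite[Example 4.11]{TZ}, where $\sigma$ contains an identity block. By Theorem \ref{thm:gap}(ii), it cannot be replaced by ellipticity at each single path.

The last two results concern the way the solutions can be built.

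\begin{prop}\label{prop:memory}
Let $n=d=1$, $T\ge400$, $U=[0,1]$, $b=f=0$, $\sigma=u$ and $g=\cos\gamma(T)$, so that (A) and (N) hold. Every classical solution of the form $\psi(\gamma_t)=V(t,\gamma(t))$, with $V\in C^{1,2}((0,T)\times\R)$, satisfies $\|\psi-v\|_\infty>1/30$.
\end{prop}

\begin{prop}\label{prop:log}
Let $m=2^N$ with $N\ge1$, and let $G(x):=\max_{k\le m}|x_1+\dots+x_k|$ on $\R^m$. If $\tilde G\in C^2(\R^m)$ and $|\tilde G-G|\le\varepsilon$, then
\[
\max_i\sup_x\partial_{x_ix_i}\tilde G(x)\ge\frac{\log_2m}{16\,\varepsilon}.
\]
There is such a $\tilde G$ with $|\partial_{x_ix_i}\tilde G|\le\varepsilon^{-1}\log(2m)$ for all $i$.
\end{prop}

\begin{rem}
We do not use \cite[Proposition 6.4]{TZ}, because the functionals constructed there need not satisfy its estimate. Take $n=d=1$, $b=f=0$, $\sigma=1$, $g=\sin\gamma(T/2)$ and an even number of time steps. The terminal value is mollified there only in the last increment. So for $t>T/2$ the approximation equals $\sin\gamma(T/2)$, up to an exponential factor in $t$.

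No $\psi\in\Cbu$ has this form. Indeed, $D_x\psi$ would vanish for $t>T/2$, and would therefore be uniformly small for $t\in[T/2-\delta,T/2]$. The zero path, and the path which rises linearly from $0$ to $1$ on this interval, would then give values differing by $o(1)$ as $\delta\to0$.

By Proposition \ref{prop:log}, mollifying the terminal value in every increment cannot give second derivatives bounded independently of the grid. Theorem \ref{thm:noise} supplies the intended approximation by other means.
\end{rem}

\section{Lower bounds}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Let $\varepsilon>0$. The functional $\LL^u\psi$ is bounded and uniformly continuous, and it is Lipschitz in $u$. Hence there are $u_1,\dots,u_N$ with $\max_j\LL^{u_j}\psi\ge-\varepsilon$, and bounded Lipschitz functionals $l_j$ with $|l_j-\LL^{u_j}\psi|\le\varepsilon$. Put $p_j:=e^{Kl_j}/\sum_ke^{Kl_k}$. For large $K$, this feedback satisfies $\sum_jp_j\LL^{u_j}\psi\ge-4\varepsilon$.

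Let $X$ be the closed-loop state. By It\^o's formula, $\psi(X_s)$ solves the BSDE with generator
\[
f^\p(X_s,y,z)-\sum_j(p_j\LL^{u_j}\psi)(X_s)\le f^\p(X_s,y,z)+4\varepsilon .
\]
Its terminal value is at most $g(X_T)+\|\psi-v\|_\infty$. Lemma \ref{lem:bsde}(i) gives $\psi\le J^\p+e^{\kappa T}(\|\psi-v\|_\infty+4\varepsilon T)$. Therefore
\[
v-J^\p\le(1+e^{\kappa T})\|\psi-v\|_\infty+4\varepsilon Te^{\kappa T},
\]
and we let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
(i) Put $t_0:=T-\pi$. Let $\mathbf K$ be the set of paths in $\Lambda$ with $\gamma^2\equiv0$ and Lipschitz constant at most $1\vee(2\pi/t_0)$. It is compact, and on it $\B\psi=D_t\psi+|D_{x_1}\psi|$. Given $\varepsilon>0$, choose a Lipschitz $\mathbf u:\Lambda\to[-1,1]$ with $\mathbf u\,D_{x_1}\psi\ge|D_{x_1}\psi|-\varepsilon$ on $\mathbf K$.

For $x\in[0,2\pi]$, let $\gamma$ run linearly from the origin to $(x,0)$ on $[0,t_0]$, and then solve $\dot\gamma(t)=(\mathbf u(\gamma_t),0)$. The point $\gamma^1(T)$ depends continuously on $x$. It is at most $\pi$ for $x=0$ and at least $\pi$ for $x=2\pi$. Fix $x$ with $\gamma^1(T)=\pi$, so that $v(\gamma_T)=-1$.

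From $\gamma_{t_0}$ the controlled system stays on the axis and has no noise. It can reach $0$ or $2\pi$ at time $T$, so $v(\gamma_{t_0})=1$. On $[t_0,T)$ we have $\frac d{dt}\psi(\gamma_t)\ge\B\psi(\gamma_t)-\varepsilon$. Hence
\[
-2+2\sup_{\mathbf K}|\psi-v|\ge\psi(\gamma_T)-\psi(\gamma_{t_0})\ge-\pi\sup_{\mathbf K}(\B\psi)^--\pi\varepsilon,
\]
which gives \eqref{eq:gap}.

(ii) Let $\psi\in\Cbu$ be a solution. Repeat the argument with $x\in[2\pi k,2\pi(k+1)]$ and a correspondingly larger $\mathbf K$. After $t_0$ the path stays above $(2k-1)\pi$, so the second-order term in $\B\psi$ is $O(k^{-4})$. Also $v(\gamma_{t_0})\to1$ as $k\to\infty$: use the constant control aiming at the nearest multiple of $2\pi$, and note that $\sigma=O(k^{-2})$ on $[\pi k,\infty)$. Thus $\|\psi-v\|_\infty\ge1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:memory}]
The equation reads $\partial_tV+\frac12(\partial_{xx}V)^+=0$. Suppose that $\|\psi-v\|_\infty\le1/30$. Then
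\[
V(T,\tfrac\pi3)-\tfrac12\big(V(T,\tfrac\pi6)+V(T,\tfrac\pi2)\big)\ge\tfrac12-\tfrac{\sqrt3}4-\tfrac1{15}>0.
\]
Hence $\partial_{xx}V(t_1,x_0)<0$ for some $t_1\in(0,T)$ and $x_0\in[\pi/6,\pi/2]$.

The set of $t\in(0,T)$ with $\partial_{xx}V(t,x_0)=\partial_{xx}V(t_1,x_0)$ is relatively closed. It is also open, because $\partial_tV=0$ near any point where $\partial_{xx}V<0$. So it is all of $(0,T)$, and $V(\cdot,x_0)$ is constant. Consequently $v(\gamma_1)\le\cos x_0+1/15<0.94$ whenever $\gamma(1)=x_0$.

Now take $u=1$ until the state leaves $(0,2\pi)$, and $u=0$ afterwards. The exit takes a mean time of at most $\pi^2$. Thus $v(\gamma_1)\ge1-2\pi^2/(T-1)>0.95$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:log}]
We use the halving argument known from the online learning of thresholds \cite{Littlestone}. Put $S_k:=x_1+\dots+x_k$ and $a:=8\varepsilon/N$, and suppose that $\partial_{x_ix_i}\tilde G\le K$ for all $i$.

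Start from $x=0$ and the block $\{1,\dots,m\}$. At each of $N$ steps, let $i$ be the first index of the right half of the block, and add $\pm a$ to $x_i$ with a fair random sign. Keep the right half if the sign is positive, and the left half otherwise. The sums $S_k$ stay constant on the current block, and their common value gains $a/2$ in mean at each step. The mean of $\tilde G$ gains at most $Ka^2/2$ at each step. Hence $Na/2\le2\varepsilon+NKa^2/2$, that is, $K\ge N/(16\varepsilon)$.

For the last assertion take $\tilde G:=\lambda^{-1}\log\sum_k2\cosh(\lambda S_k)$ with $\lambda:=\varepsilon^{-1}\log(2m)$.
\end{proof}

\section{Sharpness of the lower bound}

\subsection{Smooth super-solutions}

This subsection is devoted to the following result.

\begin{prop}\label{prop:super}
Assume (A). For each $\varepsilon>0$ there is $\psi\in\A$ with $\|\psi-v\|_\infty\le\varepsilon$ and $\B\psi\le\varepsilon$ on $\Lambda$.
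\end{prop}

Fix a small $r\in(0,1)$. The step $h\in(0,r^2]$ will be chosen at the end. Constants $C$ depend only on the data. Constants $C_r$ may depend also on $r$, but not on $h$. Call $\gamma_t\in\Lambda$ \emph{calm} if $t>4h$ and $|\gamma(s)-\gamma(s')|\le r$ for all $s,s'\in[t-4h,t]$.

Let $\chi_0$ be smooth and non-decreasing, with $\chi_0=1$ on $[0,1]$ and $\chi_0(s)=s$ for $s\ge2$. For $M\ge0$ and $z\in\R^n$ define
\[
\Gamma(M,z):=q\,\chi_0(M^2/q),\qquad q:=2|z|^2+100r^2.
\]
This function is smooth and non-decreasing in $M$. Direct differentiation gives
\begin{gather}
\max(q,M^2/2)\le\Gamma\le2\max(q,M^2),\quad|\partial_M\Gamma|+|\partial_z\Gamma|\le C\sqrt\Gamma,\quad|\partial_{zz}\Gamma|\le C,\label{eq:gauge}\\
\partial_M\Gamma=0\quad\text{if }M\le|z|+7r.\label{eq:flat}
\end{gather}

Put $t_i:=ih$ and $\ell_i(s):=r(s-t_i+h)^+/h$. For $\xi\in\hat\Lambda_{t_i}$, $s\in[t_i,T]$ and $x\in\R^n$ define
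\begin{align*}
M_i(\xi,\eta_s)&:=\sup_{s'\le s}\big\{|\eta(s')-\xi(s'\wedge t_i)|+\ell_i(s')\big\},\qquad\eta_s\in\Lambda_s,\\
w_i(\xi;s,x)&:=\inf_{\eta_s\in\Lambda_s}\Big\{v(\eta_s)+r^{-1}e^{\nu(T-s)}\,\Gamma\big(M_i(\xi,\eta_s),\eta(s)-x\big)\Big\}.
\end{align*}
The constant $\nu>0$ depends only on the data and is fixed in the next proof.

The function $e_i:=\exp(-w_i/r)$ takes values in $(0,e^{\|v\|_\infty/r}]$. It is a supremum, over $\eta\in\Lambda_T$, of continuous functions of $(s,x)$, and so it is measurable. It is Lipschitz in $\xi$, uniformly in $(s,x)$. This follows from \eqref{eq:gauge}, since $M_i$ is $1$-Lipschitz in $\xi$ and $\sqrt\Gamma e^{-c\Gamma}$ is bounded for $c>0$.

Let $\rho$ be a smooth probability density with compact support in $(0,h)\times\{|x|<r\}$, and put
\[
\bar e_i(\xi;t,x):=\iint e_i(\xi;s,x')\,\rho(t-s,x-x')\,ds\,dx',\qquad t\in[t_i+h,T].
\]
All derivatives of $\bar e_i$ in $(t,x)$ are bounded and Lipschitz in $\xi$.

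\begin{lem}\label{lem:calm}
Let $\gamma_t$ be calm and $t_i+h\le t\le t_i+3h$. At the point $(\gamma_{t_i};t,\gamma(t))$ the following hold.

(i) $|r\log\bar e_i+v(\gamma_t)|\le Cr$.

(ii) If $t\ge t_i+2h$, then $\bar e_i\le\bar e_{i+1}(\gamma_{t_{i+1}};t,\gamma(t))$.

(iii) Let $t<T$, $u\in U$ and $z_0\in\R^d$. Put $b_0:=b(\gamma_t,u)$, $\sigma_0:=\sigma(\gamma_t,u)$ and $f_0:=f(\gamma_t,v(\gamma_t),z_0,u)-L^2r/2$. Then
\begin{equation}\label{eq:linear}
\partial_t\bar e_i+\tfrac12\Tr(\sigma_0\sigma_0^T\partial_{xx}\bar e_i)+\Big\langle b_0+\frac{\sigma_0z_0}r,\partial_x\bar e_i\Big\rangle+\Big(\frac{|z_0|^2}{2r^2}-\frac{f_0}r\Big)\bar e_i\ge0.
\end{equation}
\end{lem}

\begin{proof}
Put $\xi:=\gamma_{t_i}$, and note that $\ell_i\le4r$ on $[0,t]$. Since $\gamma_t$ is calm and $h\le r^2$, for all $s\in[t-h,t]$, $\eta_s\in\Lambda_s$ and $z\in\R^n$ we have
\begin{equation}\label{eq:dist}
d_p(\eta_s,\gamma_t)\le M_i(\xi,\eta_s)+2r\le C\sqrt{\Gamma(M_i(\xi,\eta_s),z)}.
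\end{equation}
Below, $(s,x)$ ranges over the support of $\rho(t-\cdot,\gamma(t)-\cdot)$.

(i) The choice $\eta_s=\gamma_s$ has $M_i\le5r$ and $|\eta(s)-x|\le2r$. So $w_i\le v(\gamma_t)+Cr$. By \eqref{eq:dist}, each term in the infimum is at least $v(\gamma_t)-C\sqrt\Gamma+\Gamma/r\ge v(\gamma_t)-Cr$. Averaging $e_i$ gives the assertion.

(ii) For $s'\le t_i$ we have $\ell_{i+1}(s')=0$. For $s'\ge t_i$ we have $\ell_{i+1}(s')=\ell_i(s')-r$ and $|\gamma(s'\wedge t_{i+1})-\gamma(t_i)|\le r$. Hence $M_{i+1}(\gamma_{t_{i+1}},\eta_s)\le M_i(\xi,\eta_s)$, and so $e_i\le e_{i+1}$.

(iii) Let $\tau\in(0,T-t)$ be so small that $s+\tau\le t$ for all $s$ under consideration. For $s'\ge s$ put
\begin{gather*}
\bar X(s'):=x+b_0(s'-s)+\sigma_0(W(s')-W(s)),\\
\hat\tau:=(s+\tau)\wedge\inf\{s':|\bar X(s')-x|\ge r\}.
\end{gather*}
Fix $\eta_s\in\Lambda_s$, and let $X:=X^{\eta_s,u}$ for the constant control $u$. On $[s,\hat\tau]$ define
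\[
M(s'):=M_i(\xi,X_{s'}),\qquad P(s'):=r^{-1}e^{\nu(T-s')}\,\Gamma\big(M(s'),X(s')-\bar X(s')\big).
\]
The process $M$ is continuous and non-decreasing. It increases only when
\[
M(s')=|X(s')-\gamma(t_i)|+\ell_i(s')\le|X(s')-\bar X(s')|+7r.
\]
By \eqref{eq:flat}, the term $\partial_M\Gamma\,dM$ in It\^o's formula vanishes. By \eqref{eq:dist}, the coefficients of $X-\bar X$ are bounded by $C\sqrt\Gamma$. Therefore \eqref{eq:gauge} gives
\[
dP=\alpha\,ds'+\beta\,dW,\qquad\alpha\le(C-\nu)P,\qquad|\beta|\le CP,
\]
where $C$ does not depend on $\nu$. Note also that $r\le\sqrt\Gamma\le P$.

Let $(Y,Z)$ solve the BSDE in \eqref{eq:system} on $[s,\hat\tau]$ with terminal value $v(X_{\hat\tau})$. By \eqref{eq:dpp}, $Y(s)\le v(\eta_s)$. By Lemma \ref{lem:bsde}(iv), $|Y(s')-v(X_{s'})|\le C\sqrt\tau\le Cr$, and so $|Y-v(\gamma_t)|\le CP$.

Put $\tilde Y:=Y+P$ and $\tilde Z:=Z+\beta$. Then $-d\tilde Y=\tilde f\,ds'-\tilde Z\,dW$, where
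\[
\tilde f:=f(X_{s'},Y,Z,u)-\alpha\ge f(\gamma_t,v(\gamma_t),z_0,u)-L|\tilde Z-z_0|+(\nu-C)P.
\]
We fix $\nu$ equal to this constant $C$. Then $\tilde f\ge f_0-|\tilde Z-z_0|^2/(2r)$. Put
\[
\mathcal E(s'):=\exp\big(r^{-1}[\langle z_0,W(s')-W(s)\rangle-f_0(s'-s)]\big).
\]
The drift of $e^{-\tilde Y/r}\mathcal E$ is
\[
r^{-1}e^{-\tilde Y/r}\mathcal E\,\big[\tilde f-f_0+|\tilde Z-z_0|^2/(2r)\big]\ge0.
\]
Since $\tilde Y$ is bounded below, this process is dominated by an integrable variable, and it is a sub-martingale. Moreover $\tilde Y(s)\le v(\eta_s)+P(s)$ and $\tilde Y(\hat\tau)\ge w_i(\xi;\hat\tau,\bar X(\hat\tau))$. Taking the supremum over $\eta_s$, we obtain
\[
e_i(\xi;s,x)\le E\big[e_i(\xi;\hat\tau,\bar X(\hat\tau))\,\mathcal E(\hat\tau)\big].
\]

The law of $(\hat\tau-s,\bar X(\hat\tau)-x,\mathcal E(\hat\tau))$ does not depend on $(s,x)$. Integration against the kernel therefore gives the same inequality for the smooth function $\bar e_i$, started at $(t,\gamma(t))$. Apply It\^o's formula, divide by $\tau$, and let $\tau\to0$. This yields \eqref{eq:linear}.
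\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:super}]
\textit{Step 1: calm paths.} Let $\chi$ be smooth and non-decreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $\chi_i(t):=\chi(t/h-i)-\chi(t/h-i-1)$, which vanishes outside $(t_i+h,t_i+3h)$. The functional
\[
\bar e(\gamma_t):=\sum_{i\ge0}\chi_i(t)\,\bar e_i(\gamma_{t_i};t,\gamma(t))
\]
belongs to $\A$.

Let $\gamma_t$ be calm and $t_i+2h\le t<t_i+3h$. Only the terms $i$ and $i+1$ are present, and $\chi_i+\chi_{i+1}=1$. The derivatives of the weights contribute $\chi_{i+1}'(t)(\bar e_{i+1}-\bar e_i)$ to $D_t\bar e$, and this is non-negative by Lemma \ref{lem:calm}(ii). Hence $\bar e$ satisfies Lemma \ref{lem:calm}(i), and it satisfies \eqref{eq:linear} with Dupire's derivatives.

Let $\Psi$ be smooth and non-increasing on $\R$, and equal to $-r\log$ on $[e^{-(\|v\|_\infty+1)/r},\infty)$. Then $\psi_1:=\Psi(\bar e)\in\A$, and $\psi_1\ge-\|v\|_\infty$ everywhere. For small $r$, at calm paths $\psi_1=-r\log\bar e$, and \eqref{eq:linear} becomes
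\[
D_t\psi_1+\tfrac12\Tr(\sigma_0\sigma_0^TD_{xx}\psi_1)+\langle b_0,D_x\psi_1\rangle+f_0\le\frac1{2r}|\sigma_0^TD_x\psi_1-z_0|^2.
\]
Choose $z_0=\sigma_0^TD_x\psi_1(\gamma_t)$. With a constant $C_0$ depending only on the data, we get
\begin{equation}\label{eq:psi1}
|\psi_1-v|\le C_0r\quad\text{and}\quad\B\psi_1\le C_0r\quad\text{at calm paths.}
\end{equation}

\textit{Step 2: a functional which decays quickly on the other paths.} Put $a:=r/(8h)$. For c\`adl\`ag paths of any length define
\[
\Theta(\gamma_t):=(r-at)\vee\sup_{0\le s\le s'\le t}\big\{\min(|\gamma(s')-\gamma(s)|,r)-a(t-s)\big\}.
\]
Then $0\le\Theta\le r$, and $\Theta$ is $2$-Lipschitz in the maximal norm at each fixed time. Moreover
\begin{equation}\label{eq:decay}
\Theta(\gamma_{t,s})=\big(\Theta(\gamma_t)-a(s-t)\big)^+.
\end{equation}
Every $\gamma_t\in\Lambda$ with $\Theta(\gamma_t)<r/2$ is calm.

Let $\vartheta:=\Theta^{\delta,\tau}$ be given by Lemma \ref{lem:moll} with $\delta=r/100$ and $\tau=h/20$. Then
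\[
0\le\vartheta\le r,\qquad|\vartheta-\Theta|\le2\delta+a\tau<r/32,\qquad|D_x\vartheta|+|D_{xx}\vartheta|\le C_r.
\]
If $\vartheta(\gamma_t)\ge r/8$, then $\Theta(\pi_c\circ\gamma_t)>a\tau$ for all $c$. So the positive part in \eqref{eq:decay} is inactive in the integral defining $\vartheta$. We conclude that on $\Lambda$
\begin{equation}\label{eq:theta}
\vartheta\le r/4\ \Rightarrow\ \text{the path is calm},\qquad\vartheta\ge r/8\ \Rightarrow\ D_t\vartheta=-a.
\end{equation}

\textit{Step 3: two overlapping super-solutions.} By Lemma \ref{lem:moll} there is $\psi_2\in\A$, independent of $h$, with $\|\psi_2-v\|_\infty\le r$. Let $\Phi$ be a smooth function, independent of $h$, with
\[
\Phi=0\text{ on }(-\infty,r/8],\qquad\Phi'>0\text{ on }(r/8,\infty),\qquad\Phi(r/4)\ge2\|v\|_\infty+(C_0+5)r.
\]
Put
\[
\phi_1:=\psi_1+\Phi(\vartheta),\qquad\phi_2:=\psi_2+(C_0+2)r+\vartheta.
\]
On $\Lambda$ we have $(C_0+1)r\le\phi_2-v\le(C_0+4)r$. Together with \eqref{eq:psi1}, this gives
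\begin{equation}\label{eq:order}
\phi_2\ge\phi_1+r\ \text{ if }\vartheta\le r/8,\qquad\phi_1\ge\phi_2+r\ \text{ if }\vartheta\ge r/4,\qquad|\phi_1\wedge\phi_2-v|\le Cr.
\end{equation}
By \eqref{eq:psi1} and \eqref{eq:theta},
\begin{align*}
\B\phi_1&\le C_0r-a\Phi'(\vartheta)+C_r(\Phi+\Phi'+|\Phi''|)(\vartheta)&&\text{if }\vartheta\le r/4,\\
\B\phi_2&\le C_r-a&&\text{if }\vartheta\ge r/8.
\end{align*}
The last term of the first line is at most $r$ as long as $\vartheta\le r'$, for some $r'>r/8$ independent of $h$. On $[r',r/4]$ the function $\Phi'$ has a positive lower bound. Since $a\to\infty$ as $h\to0$, we can fix $h$ so that both right-hand sides are at most $(C_0+1)r$.

\textit{Step 4: joining them.} For $K>0$ put
\[
\psi:=-K^{-1}\log(e^{-K\phi_1}+e^{-K\phi_2})\in\A,\qquad\omega_j:=e^{-K(\phi_j-\psi)}.
\]
Then $\omega_1+\omega_2=1$. Both $|\psi-\phi_1\wedge\phi_2|$ and $\sum_j\omega_j|\phi_j-\psi|$ are at most $K^{-1}\log2$. The derivatives $D_t\psi$ and $D_x\psi$ are the $\omega$-averages of those of the $\phi_j$, while
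\[
D_{xx}\psi=\sum_j\omega_jD_{xx}\phi_j-K\sum_j\omega_j(D_x\phi_j-D_x\psi)^{\otimes2}.
\]
Fix $u$, and put $S^2:=\sum_j\omega_j|\sigma^T(\cdot,u)(D_x\phi_j-D_x\psi)|^2$. Then
\[
\LL^u\psi\le\sum_j\omega_j\LL^u\phi_j+\frac{\kappa\log2}K+LS-\frac K2S^2\le\sum_j\omega_j\B\phi_j+\frac CK.
\]
Outside the region where Step 3 estimates $\B\phi_j$, this functional is bounded, and $\omega_j\le e^{-Kr}$ by \eqref{eq:order}. For large $K$ we obtain $\B\psi\le Cr$ and $\|\psi-v\|_\infty\le Cr$. As $r$ is arbitrarily small, the proposition follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(ii)}

The next lemma produces exact solutions. Note that the super-solution lies \emph{below} the sub-solution.

\begin{lem}\label{lem:sandwich}
Assume (A). Let $\varphi_0,\varphi_1\in\A$ satisfy $\B\varphi_0\le0\le\B\varphi_1$ on $\Lambda$ and $\inf_\Lambda(\varphi_1-\varphi_0)>0$. Then there is a classical solution $\psi\in\A$ with $\varphi_0\le\psi\le\varphi_1$ on $\Lambda$.
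\end{lem}

\begin{proof}
For a constant $l\in[0,1]$ put $\varphi_l:=\varphi_0+l(\varphi_1-\varphi_0)$ and
\[
H(\gamma_t,l):=-\frac{\B\varphi_l(\gamma_t)}{(\varphi_1-\varphi_0)(\gamma_t)},\qquad\gamma_t\in\Lambda.
\]
This function is bounded and Lipschitz, and $H(\cdot,0)\ge0\ge H(\cdot,1)$. Extend it to a bounded Lipschitz function on $\hat\Lambda\times\R$. Define $\lambda$ on $\hat\Lambda$ by solving, along each path,
\[
\lambda(\gamma_t)=\int_0^tH\big(\gamma_s,\lambda(\gamma_s)\big)\,ds.
\]
It is bounded, and it is Lipschitz by Gronwall's inequality. It does not depend on the last value of the path, so $D_x\lambda=0$. Also $D_t\lambda=H(\cdot,\lambda)$. Thus $\lambda\in\A$. On $\Lambda$, the signs of $H$ at $0$ and $1$ keep $\lambda$ in $[0,1]$.

Put $\psi:=\varphi_0+\lambda(\varphi_1-\varphi_0)$. Fix $\gamma_t\in\Lambda$ and let $l:=\lambda(\gamma_t)$. At $\gamma_t$, the functionals $\psi$ and $\varphi_l$ have the same value and the same vertical derivatives. Their horizontal derivatives satisfy
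\[
D_t\psi=D_t\varphi_l+(\varphi_1-\varphi_0)H(\gamma_t,l).
\]
Hence $\B\psi(\gamma_t)=0$.
\end{proof}

Let $\varepsilon>0$, and let $\bar\psi$ be given by Proposition \ref{prop:super}. For any feedback $\p$ we have $\sum_jp_j\LL^{u_j}\bar\psi\le\varepsilon$. It\^o's formula and Lemma \ref{lem:bsde}(i) give $J^\p\le\bar\psi+C\varepsilon$. Since $\varepsilon$ is arbitrary, $J^\p\le v$ for all $\p$. Now choose $\p$ with
\[
v-\mathcal R-\varepsilon\le J^\p\le v.
\]

We construct an approximate sub-solution near $J^\p$. Write $\zeta=(y,z)$. Let $L'$ be the Lipschitz constant of $f^\p$ in $\zeta$, and let $\Pi_R$ be the projection on the ball of radius $R$. Put
\[
f_R(\gamma_t,\zeta):=f^\p(\gamma_t,\Pi_R\zeta)-L'|\zeta-\Pi_R\zeta|.
\]
This generator is Lipschitz in all variables. Its Lipschitz constant in $\zeta$ is bounded uniformly in $R$, and $0\le f^\p-f_R\le2L'|\zeta|^2/R$. Let $J_R$ be the closed-loop value with generator $f_R$. By Lemma \ref{lem:bsde}(ii) and (iii), $\|J_R-J^\p\|_\infty\le\varepsilon/2$ for large $R$.

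The data $b^\p$, $\sigma^\p$, $-f_R(\cdot,-\zeta)$, $-g$, with a one-point control set, satisfy (A), and their value functional is $-J_R$. Apply Proposition \ref{prop:super} to them and change the sign. Since $f_R\le f^\p$, we obtain $\underline\psi\in\A$ with
\[
\|\underline\psi-J^\p\|_\infty\le\varepsilon,\qquad\B\underline\psi\ge\sum_jp_j\LL^{u_j}\underline\psi\ge-\varepsilon.
\]

Put $\mu(t):=(\mathcal R/2+2\varepsilon+\varepsilon t)e^{\kappa t}$, so that $\mu'\ge\kappa\mu+\varepsilon$. The functionals $\varphi_0:=\bar\psi-\mu$ and $\varphi_1:=\underline\psi+\mu$ satisfy
\begin{gather*}
\B\varphi_0\le\varepsilon-\mu'+\kappa\mu\le0,\qquad\B\varphi_1\ge-\varepsilon+\mu'-\kappa\mu\ge0,\\
\varphi_1-\varphi_0\ge2\mu-\mathcal R-3\varepsilon\ge\varepsilon.
\end{gather*}
Lemma \ref{lem:sandwich} gives a classical solution $\psi\in\A$ with
\[
v-\varepsilon-\mu(T)\le\varphi_0\le\psi\le\varphi_1\le v+\varepsilon+\mu(T).
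\]
Since $\mu(T)\to\frac12e^{\kappa T}\mathcal R$ as $\varepsilon\to0$, the assertion follows.\qed

\section{The case of non-vanishing noise}

A continuous feedback must hesitate somewhere between two good controls. Under (N), it can first observe the state for a short time and use the result to make hesitation unlikely.

\begin{proof}[Proof of Theorem \ref{thm:noise}]
\textit{Step 1: a discrete problem.} Let $\varepsilon>0$. Take $U_0=\{u_1,\dots,u_N\}$ and $m\ge\varepsilon^{-2}$ from Lemma \ref{lem:step}, and put $t_i:=iT/m$. By (N), we may enlarge $U_0$ so that $\inf_{\gamma_t}\max_j|\sigma(\gamma_t,u_j)|>0$. Define $V_m:=g$ and, backwards in $i$,
\[
Q_i^j(\gamma_{t_i}):=\mathbb G^{\gamma_{t_i},u_j}_{t_i,t_{i+1}}\big[V_{i+1}(X^{\gamma_{t_i},u_j}_{t_{i+1}})\big],\qquad V_i:=\max_jQ_i^j.
\]
These functionals are bounded and Lipschitz. By comparison and backward induction, $V_i$ dominates $J(\cdot,u)$ for every $U_0$-valued control which is constant on the grid intervals. Hence $V_i\ge v-\varepsilon$ on $\Lambda_{t_i}$.

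\textit{Step 2: the feedback.} Put $\eta:=\varepsilon/m$, and let $0<\delta<T/(3m)$. For a path of length at least $t_i+\delta$ put
\[
\zeta:=\tanh\frac{|\gamma(t_i+\delta)-\gamma(t_i)|}{\sqrt\delta},\qquad q_j:=Q_i^j(\gamma_{t_i})+\frac{\eta j}N\zeta,\qquad S_j:=\frac{e^{q_j/\delta}}{\sum_ke^{q_k/\delta}}.
\]
On $[t_i,t_{i+1}]$, let $\chi$ equal $0$ on $[t_i,t_i+\delta]$ and at $t_{i+1}$, equal $1$ on $[t_i+2\delta,t_{i+1}-\delta]$, and be linear in between. Then
\[
p_j(\gamma_t):=(1-\chi(t))/N+\chi(t)S_j,\qquad t\in[t_i,t_{i+1}],
\]
defines a Lipschitz relaxed feedback $\p$.

Start the closed-loop state $X$ from $\gamma_{t_i}$, and evaluate $\zeta,q_j,S_j$ along $X$. Let $\iota$ be the first index maximizing $q_j$. It is $\mathcal F_{t_i+\delta}$-measurable, and $Q_i^\iota\ge V_i-\eta$. In Steps 3 and 4, all limits are as $\delta\to0$ and are uniform in $i$ and $\gamma_{t_i}$.

\textit{Step 3: ties are unlikely.} On $[t_i,t_i+\delta]$ all weights equal $1/N$. So $\delta^{-1/2}(X(t_i+\delta)-\gamma(t_i))$ differs by $O(\sqrt\delta)$ in $L^2$ from a centered Gaussian vector $G$ with covariance $N^{-1}\sum_j\sigma\sigma^T(\gamma_{t_i},u_j)$.

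These covariances lie in a compact set of non-zero positive semi-definite matrices. The corresponding laws of $\tanh|G|$ form a weakly compact family of measures without atoms. Their mass on an interval therefore tends to zero with its length, uniformly; otherwise a weak limit would have an atom.

If $|q_j-q_k|\le\sqrt\delta$ for some $j\ne k$, then $\zeta$ lies in one of at most $N^2$ deterministic intervals of length at most $2N\sqrt\delta/\eta$. The probability of this event thus tends to zero. On its complement $1-S_\iota\le Ne^{-1/\sqrt\delta}$. Consequently
\begin{equation}\label{eq:pure}
E\int_{t_i+\delta}^{t_{i+1}}\big(1-p_\iota(X_s)\big)\,ds\to0.
\end{equation}

\textit{Step 4: one grid interval.} Let $\hat Y$ solve the closed-loop BSDE on $[t_i,t_{i+1}]$ with terminal value $V_{i+1}(X_{t_{i+1}})$. Let $(X^j,Y^j,Z^j)$ solve the system defining $Q_i^j(\gamma_{t_i})$, driven by $W^j$. On $[t_i+\delta,t_{i+1}]$ we compare $(X,\hat Y)$ with the adapted processes $(X^\iota,Y^\iota)$.

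Up to time $t_i+\delta$ the two paths differ by $O(\sqrt\delta)$ in $L^2$. At a common path, the drifts differ by at most $C(1-p_\iota)$, and the diffusion matrices by at most $C\sqrt{1-p_\iota}$. By \eqref{eq:pure} and Gronwall's inequality, applied with the Lipschitz constant $L$ of $b$ and $\sigma$,
\[
E\|X_{t_{i+1}}-X^\iota_{t_{i+1}}\|_0^2\to0.
\]

Let $\hat Z$ have $Z^\iota$ as its $\iota$-th block and zero elsewhere. From the definition of $f^\p$,
\[
\big|f^\p(X_s,Y^\iota,\hat Z)-f(X_s^\iota,Y^\iota,Z^\iota,u_\iota)\big|\le L\|X_s-X_s^\iota\|_0+C(1-p_\iota)(1+|Z^\iota|).
\]
The time integral of the right-hand side tends to zero in $L^2$, by \eqref{eq:pure}, the Cauchy--Schwarz inequality and Lemma \ref{lem:bsde}(ii). Lemma \ref{lem:bsde}(iii) then gives $\hat Y(t_i+\delta)-Y^\iota(t_i+\delta)\to0$ in $L^2$.

Next, $Y^j(s)$ is a Lipschitz functional of $X^j_s$, namely the value functional for the one-point control set $\{u_j\}$. So $Y^j(t_i+\delta)\to Q_i^j(\gamma_{t_i})$ in $L^2$. It follows that $\min\{\hat Y(t_i+\delta),V_i(\gamma_{t_i})-\eta\}$ tends to $V_i(\gamma_{t_i})-\eta$ in $L^2$. By Lemma \ref{lem:bsde}(i) and (iv), we can fix $\delta$ so small that
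\[
\hat Y(t_i)\ge V_i(\gamma_{t_i})-2\eta\qquad\text{for all }i\text{ and }\gamma_{t_i}.
\]

\textit{Step 5: conclusion.} Put $d_i:=\sup_{\Lambda_{t_i}}(V_i-J^\p)^+$. Then $d_m=0$, and Step 4 with Lemma \ref{lem:bsde}(i) gives $d_i\le e^{\kappa T/m}d_{i+1}+2\eta$. Hence $d_i\le2e^{\kappa T}\varepsilon$, and $J^\p\ge v-C\varepsilon$ at all grid times.

For $t_{i-1}<t<t_i$, apply Lemma \ref{lem:bsde}(i) and (iv) on $[t,t_i]$ and use the Lipschitz continuity of $v$. This gives
\[
J^\p(\gamma_t)\ge v(\gamma_t)-C\varepsilon-Cm^{-1/2}.
\]
The constants in this step do not depend on $\p$, $N$ or $m$. Thus $\mathcal R\le C\varepsilon$, and so $\mathcal R=0$. The last assertion follows from Theorem \ref{thm:main}(ii).
\end{proof}

\section{Appendix}

We show that one grid and one finite set of control values serve all initial paths.

\begin{lem}\label{lem:step}
Assume (A), and let $\varepsilon>0$. There are a finite set $U_0\subset U$ and arbitrarily large integers $m$ with the following property, where $t_i:=iT/m$. For each $i$ and $\gamma_{t_i}\in\Lambda$, some $U_0$-valued control $u$, constant on each $[t_k,t_{k+1})$, satisfies $J(\gamma_{t_i},u)\ge v(\gamma_{t_i})-\varepsilon$.
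\end{lem}

\begin{proof}
For $\gamma_t,\omega_s\in\Lambda$, let $\gamma\oplus\omega_s$ be the path of length $(t+s)\wedge T$ which follows $\gamma_t$ and then the increments of $\omega$. Put $b^\gamma(\omega_s,u):=b(\gamma\oplus\omega_s,u)$, and define $\sigma^\gamma,f^\gamma,g^\gamma$ in the same way. These data satisfy (A) with the same constant.

Let $j(\gamma_t,u)$ be the value $Y(0)$ of \eqref{eq:system}, started at time zero, with data $b^\gamma$, $\sigma^\gamma$, $1_{[0,T-t]}f^\gamma$, $g^\gamma$. It equals $J(\gamma_t,\cdot)$ at the control $u$ shifted to start at $t$. So $v(\gamma_t)=\sup_uj(\gamma_t,u)$.

We claim that the functions $j(\gamma_t,\cdot)$, $\gamma_t\in\Lambda$, form a relatively compact set for uniform convergence on $\mathcal U$. Take any sequence of initial paths. By the Arzel\`a--Ascoli theorem, along a subsequence the initial times converge, and the shifted data converge uniformly on compact sets to data satisfying (A). Let $(X^u,Y^u,Z^u)$ solve the limit system.

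The coefficients are bounded, so the laws of the $X^u$, $u\in\mathcal U$, are tight. Gronwall's inequality then shows that the forward solutions converge to $X^u$ in $L^2$, uniformly in $u$.

Evaluate the difference of the generators at $(X^u,Y^u,Z^u)$. It is bounded by $C(1+|Z^u|)$. Outside a shrinking time interval, it tends to zero uniformly when $X^u$ lies in a given compact set and $|Z^u|\le R$. By Lemma \ref{lem:bsde}(ii),
\[
E\Big[\Big(\int_0^T(1+|Z^u|)1_{\{|Z^u|>R\}}\,ds\Big)^2\Big]\le CR^{-2},\qquad R\ge1.
\]
The same moment bound makes the contribution of events of small probability, and of short time intervals, uniformly small. Lemma \ref{lem:bsde}(iii) now proves the claim.

By the claim, there are finitely many $u^1,\dots,u^l\in\mathcal U$ with $\max_kj(\gamma_t,u^k)\ge v(\gamma_t)-\varepsilon/2$ for every $\gamma_t$. By Gronwall's inequality and Lemma \ref{lem:bsde}(iii),
\[
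|j(\gamma_t,u)-j(\gamma_t,u')|^2\le CE\int_0^T\mathrm{dist}(u(s),u'(s))^2\,ds.
\]
Adapted step controls on dyadic grids, taking finitely many values, are dense in $\mathcal U$ for this distance (see \cite[Section 3.2]{Krylov1}). Replace each $u^k$ by such a control, at a loss of at most $\varepsilon/2$. Let $U_0$ be the set of their values, and let $m$ be any sufficiently large power of two. A shift by $t_i$ preserves the grid, and the lemma follows.
\end{proof}

\end{document}
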